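# POLYNOMIAL-TIME LOCALIZATION OF CORRELATED DIPOLES AT THE OPTIMAL WORST-CASE RATE IN ANALYTIC HEAD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlation between brain sources is a standing obstacle in EEG/MEG imaging. This paper determines its worst-case cost and gives an algorithm that attains the resulting limit. We consider $k$ fixed-orientation dipoles of at least unit strength, at least $\Delta$ apart in a convex source region. They are recorded with noise bounded by $\delta$ on any fixed patch of a known head model, layered with analytic surfaces for EEG or spherical for MEG. Let $\lambda_1\ge\dots\ge\lambda_k\ge0$ be the eigenvalues of the source correlation matrix. For small separation and noise, the optimal worst-case localization error is $\delta/\max_r\sqrt{\lambda_r}\,\Delta^{2k-r-1}$, up to factors $(2k)^{O(k)}$. For known $k$, the proposed algorithm attains this rate from $O(k^2)$ evenly spread point sensors, in polynomial time after a data-independent precomputation. It needs neither the correlation nor an initial guess. If computing time is unrestricted, $13k$ random sensors suffice with high probability.

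***Index Terms*—** EEG/MEG source imaging, correlated sources, joint sparse recovery, resolution limit

## 1. INTRODUCTION

Electroencephalography and magnetoencephalography (EEG/MEG) infer neural currents from fields recorded outside the brain. By reciprocity, a sensor at position $\xi$ has a harmonic lead potential $\ell_\xi$, and a dipole $q$ at $p$ produces the reading $q\cdot\nabla\ell_\xi(p)$. For $k$ dipoles, $m$ sensors and $N$ snapshots, the rows of the data matrix are

$$\mathbf y^i=\sum_{j=1}^k\big(q_j\cdot\nabla\ell_{\xi_i}(p_j)\big)\,\mathbf x^j+\mathbf e^i,\qquad\|\mathbf e^i\|\le\delta,\tag{1}$$

where $|q_j|=1$, $\mathbf x^j\in\mathbb R^N$ is a time course, and norms are Euclidean. On a voxel grid, (1) is the multiple measurement vector problem $Y=AX+E$. Here the positions are continuous.

MUSIC [2] and M-SBL [3] deteriorate when the correlation matrix

$$\bar R=\left[\frac{\mathbf x^j\cdot\mathbf x^{j'}}{\|\mathbf x^j\|\,\|\mathbf x^{j'}\|}\right]_{j,j'=1}^k$$

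is ill conditioned. Yoo *et al.* [1] addressed this with a subspace penalty (see also [4]). Their rank criterion identifies the support from noiseless data of rank $r$, provided any $2k-r+1$ lead field columns are independent. Their analysis of local minimizers suggests robustness to the conditioning of $\bar R$. Three questions remain. Does a physical lead field meet this hypothesis, and with what margin? How much accuracy must correlation cost? Can an efficient algorithm be guaranteed to lose no more?

Earlier results answer only parts of these questions. Algebraic methods [5, 6] need integrals over a closed boundary, so finitely many sensors leave an error even without noise. The classical stability estimates for point sources [7, 8] use continuous boundary data. General theorems on finitely many measurements [9, 10] give no explicit dependence on separation or correlation. The convex guarantees of [11] require sources with weakly correlated lead fields. Sharp separation exponents are known for Fourier data, with one snapshot [12] or with full-rank amplitudes [13, 14].

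This paper answers all three questions for the head models of Section 2.2. Suppose that $\|\mathbf x^j\|\ge1$ and that the sources are at least $\Delta\in(0,1]$ apart. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\bar R$, and put

$$\Phi=\max_{1\le r\le k}\sqrt{\lambda_r}\;\Delta^{2k-r-1}.\tag{2}$$

For small separation and noise, we show that the optimal worst-case error is $\delta/\Phi$, up to factors $(2k)^{O(k)}$. The terms $r=1$ and $r=k$ have the Fourier exponents of [12] and [13]. To our knowledge, the proposed algorithm is the first with a polynomial-time guarantee of arbitrarily accurate localization in a non-spherical layered head from a fixed finite set of electrodes.

## 2. VIRTUAL ARRAY LOCALIZATION

### 2.1. Algebraic Dipole Localization: A Review

Regard the source as the functional $\nu(h)=\sum_j(q_j\cdot\nabla h(p_j))\,\mathbf x^j$ on harmonic functions. A *null vector* is $\omega=e+\mathrm ie'$, where $e,e'\in\mathbb R^3$ are orthonormal. Every holomorphic function of $\omega\cdot p$ is harmonic in $p$. For a function $g$ of one complex variable $\zeta$, define

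$$\mu_\omega[g]=\sum_j(\omega\cdot q_j)\,g(\omega\cdot p_j)\,\mathbf x^j,\quad\text{so that}\quad\mu_\omega[\zeta^a]=\nu\Big(\frac{(\omega\cdot p)^{a+1}}{a+1}\Big).\tag{3}$$

These moments are the outputs of a virtual uniform linear array with nodes $z_j=\omega\cdot p_j$. El Badia and Ha-Duong [5] compute them from complete Cauchy data and then find the nodes by Prony's method.

In a layered head with finitely many electrodes, the moments are in general not linear combinations of the readings. We obtain them by a nonlinear iteration.

### 2.2. Head Models

The sources lie in a compact convex set $K$ with nonempty interior, scaled to lie in the unit ball. Sensor positions $x(\xi)$ are given by a real-analytic surface chart defined near $[-1,1]^2$, and $\xi$ ranges over the closed unit disc $\Xi$. The patch $x(\Xi)$ is fixed but may be arbitrarily small. All results concern either of the following models, assumed known.

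* **Layered EEG.** The head consists of bounded domains $\Omega_0\Subset\dots\Subset\Omega_l$ with connected real-analytic boundaries, and $K\subset\Omega_0$. The conductivity is a positive constant in $\Omega_0$ and in each shell. Electrodes lie on the scalp $\partial\Omega_l$, with an additional reference at $x(0)$.
* **Spherical MEG.** The conductor is the unit ball with spherically symmetric conductivity. Radial magnetometers lie on a larger concentric sphere. Up to a constant, the reading is $(p\times q)\cdot\nabla_p|x(\xi)-p|^{-1}$ [15]. We take $\ell_\xi(p)=|x(\xi)-p|^{-1}$. Orientations and strengths in (1) then refer to the visible moment $p\times q$.

Constants $C,c>0$ depend only on the model, $K$ and the chart, and may change from line to line. The sensors are *$d$-dense* if every point of $\Xi$ is within distance $d$ of some $\xi_i$. Norms $\|g\|_1,\|g\|_2$ of a polynomial are those of its coefficient vector.

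### 2.3. Virtual Array Algorithm

The inputs are the data, $k$, a bound $M\ge\sum_j\|\mathbf x^j\|$, a noise bound $\delta\in(0,M]$, and a target accuracy $\varepsilon$. Let $\{h_b\}$ be the real solid harmonics of degrees $1,\dots,2k$, orthonormal for the uniform probability measure on the unit sphere.

**Precomputation.** For each $b$, find real weights $w_{bi}$ and a finitely supported complex measure $\rho_b$, on a fixed set $\mathcal Z$ of pairs $(\omega,z)$, such that

$$\sup_{p\in K}\Big|\nabla h_b(p)-\sum_iw_{bi}\nabla\ell_{\xi_i}(p)-\int\frac{\omega\,d\rho_b}{(z-\omega\cdot p)^2}\Big|\le\frac\delta M,\tag{4}$$

$$\|\rho_b\|\le(12kC_1^k)^{-1},\qquad\sum_i|w_{bi}|\le C_2^k.\tag{5}$$

Section 3 specifies $\mathcal Z$, $C_1$ and $C_2$, and reduces this step to a convex program of polynomial size. Like the computation of a lead field matrix, it does not involve the data.

**Moment iteration.** Start from $\hat\nu(h_b)=0$ and the valid error bound $\beta=C^kM$. Given current estimates, put $\eta=3k\beta$ and form $\hat\mu_\omega[\zeta^a]$ for $a<2k$ from (3) by linearity. For complex polynomials of degree at most $k$, let

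$$\mathcal J_\omega(g)=\sum_{a<k}\|\hat\mu_\omega[\zeta^ag]\|^2+\eta^2\|g\|_2^2.\tag{6}$$

For every atom $(\omega,z)$, minimize $\mathcal J_\omega(g)$ subject to $g(z)=1$. Then $(1-g)/(z-\zeta)$ is a polynomial, and we set

$$\hat F(\omega,z)=\hat\mu_\omega\Big[\Big(\frac{1-g}{z-\zeta}\Big)^2\Big].\tag{7}$$

Next, update

$$\hat\nu(h_b)\leftarrow\sum_iw_{bi}\mathbf y^i+\operatorname{Re}\int\hat F\,d\rho_b,\qquad\beta\leftarrow\frac\beta4+(C_2^k+1)\delta.\tag{8}$$

Repeat this $\lceil\log_4(M/\delta)\rceil$ times.

**Localization.** Put $T=4k^2$, $\varepsilon_0=\varepsilon/(4T^2)$ and $\omega_t=(\mathrm i\cos\frac{\pi t}T,\ \mathrm i\sin\frac{\pi t}T,\ 1)$ for $t=1,\dots,T$.

1. Let $g_t$ minimize $\mathcal J_{\omega_t}$ among monic polynomials of degree $k$. Compute its roots to accuracy $\varepsilon_0/2$.
2. For all $t\ne t'$ and all computed roots $\zeta$ of $g_t$ and $\zeta'$ of $g_{t'}$, solve $\omega_t\cdot p=\zeta$, $\omega_{t'}\cdot p=\zeta'$ for $p\in\mathbb R^3$ by least squares.
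3. Accept $p$ if $\omega_t\cdot p$ is within $2T\varepsilon_0$ of a computed root of $g_t$ for at least $3k^2$ values of $t$.
4. Return a maximal set of accepted points whose mutual distances exceed $2\varepsilon$.

The first term of (6) is spatial smoothing [16] on the virtual array, and (7) is a Padé-type extrapolation. Alternating between pole estimation and completion of missing data was proposed in the plane by Nara [17]. The iteration above estimates no poles, which is why its contraction factor does not depend on the separation.

### 2.4. Theoretical Results on Correlated Sources

**Theorem 2.1** *Suppose that the sensors are $c/k$-dense, which is possible with $m=O(k^2)$. Then (4) and (5) are feasible. For any $k$ dipoles in $K$, with no assumption on separation, correlation or minimum strength, the moment iteration returns*

$$\max_b\|\hat\nu(h_b)-\nu(h_b)\|\le\beta\le C^k\delta.$$

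*After the precomputation, it uses a number of arithmetic operations polynomial in $k$, $m$, $N$ and $\log(2M/\delta)$.*

**Theorem 2.2** *Suppose in addition that the dipoles are at least $\Delta$ apart and that $\|\mathbf x^j\|\ge1$. If $0<\varepsilon<\Delta/4$ and*

$$\delta\le(2k)^{-Ck}\,\varepsilon\,\Phi,\tag{9}$$

*then the algorithm returns exactly $k$ points, one within $\varepsilon$ of each $p_j$. The operation count remains polynomial.*

Since $\lambda_1\ge1$, this includes fully coherent sources. For noiseless data, $\delta$ may be taken arbitrarily small with the same sensors. The next theorem shows that (9) has the right form for every correlation spectrum.

**Theorem 2.3** *Let $1=\tau_1\ge\dots\ge\tau_k\ge0$, $N\ge k$, $\Delta\le c/k$ and $0<\varepsilon\le\Delta/2$. There are two configurations of $k$ dipoles in $K$ with the following properties.*

1. *Each is $\Delta$-separated, has $\|\mathbf x^j\|\ge1$, and satisfies $C^{-k}\tau_r\le\sqrt{\lambda_r}\le C^k\tau_r$ for all $r$.*
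2. *Their position sets are at Hausdorff distance $\varepsilon$.*
3. *At every sensor position, their noiseless readings differ by at most $(2k)^{Ck}\varepsilon\Phi$, with $\Phi$ computed from either configuration.*

*Hence, if $\delta\ge(2k)^{Ck}\varepsilon\Phi$, no method with any number of sensors can guarantee an error below $\varepsilon/2$ for both.*

Taking $\varepsilon$ proportional to $\Delta$ gives the worst-case resolution limit at small noise, up to factors polynomial in $k$:

$$\Delta_*=\min_{r:\,\lambda_r>0}\big(\delta/\sqrt{\lambda_r}\big)^{1/(2k-r)}.$$

This is the noisy counterpart of the count $2k-r+1$ in [1]. For two sources with correlation coefficient $\varrho$, we have $\Phi\asymp\max(\Delta^2,\Delta\sqrt{1-|\varrho|})$. The rate is therefore that of coherent sources precisely when $1-|\varrho|\lesssim\Delta^2$.

### 2.5. Extension to Few Sensors

**Theorem 2.4** *Draw $m\ge13k$ sensor positions independently and uniformly from $\Xi$. With probability at least $1-100^{-k}$, the following hold simultaneously for all sources in $K$.*

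1. *For any $s\le2k$ points at least $\Delta$ apart and any moments $q_j\in\mathbb R^3$,*
$$\max_i\Big|\sum_{j\le s}q_j\cdot\nabla\ell_{\xi_i}(p_j)\Big|\ge(2k)^{-Ck}\Delta^{s-1}\max_j|q_j|.$$
2. *Let the $k$ true dipoles be $\Delta$-separated with $\|\mathbf x^j\|\ge1$, let $\varepsilon<\Delta/4$, and assume (9). Then every configuration of at most $k$ dipoles in $K$ that fits each $\mathbf y^i$ within $\delta$ has exactly one dipole within $\varepsilon$ of each $p_j$.*

Part 1 verifies the independence hypothesis of [1] for the physical $m\times3n$ lead field on every voxel grid, with an explicit margin. The order of the sensor count is optimal. By invariance of domain, fewer than $6k$ readings cannot determine $k$ arbitrary dipoles from one snapshot.

## 3. PROOFS

### 3.1. Two Properties of the Head Models

Fix small convex open neighborhoods $K\subset D\Subset D'$, with $D'$ compactly contained in $\Omega_0$ (EEG) or in the interior of the sensor sphere (MEG). Let $\mathcal H$ be the space of real functions continuous on $\bar D$ and harmonic in $D$, with the supremum norm. Let $\mathcal M$ be the space of bounded functionals on $\mathcal H$ that vanish on constants, with the dual norm. It contains all single-snapshot dipole sources in $K$. By the Hahn–Banach theorem, each $\nu\in\mathcal M$ is represented by a measure on $\bar D$ of total mass zero and the same norm. Write $f_\nu(\xi)=\nu(\ell_\xi)$.

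**Lemma 3.1** *(a) The map $\xi\mapsto\ell_\xi(p)$ extends holomorphically to a fixed neighborhood of $[-1,1]^2$, with bound $C$ for all $p\in D'$.*

*(b) There is $\theta>0$ with the following property. If $\|\nu\|\le1$ and $h$ is a harmonic polynomial of degree $n\ge1$ bounded by $1$ on the unit ball, then*
$$|\nu(h)|\le C^n\big(\max_{|\xi|\le1/2}|f_\nu(\xi)|\big)^\theta.$$

*Proof.* Call a quantity *small* if it is at most $C(\max_{|\xi|\le1/2}|f_\nu|)^\theta$ for some fixed $\theta>0$. We use two classical facts.

(i) Let a function be holomorphic and bounded by $C$ on a fixed complex neighborhood of a compact connected subset $V$ of Euclidean space or of an analytic surface. If it is small on a fixed real ball centered in $V$, then it is small on a smaller complex neighborhood of $V$. This is the two-constants theorem, applied in each variable along a chain of balls.

(ii) Near a point of an analytic surface, a harmonic function is bounded by a constant times the supremum of its Cauchy data on a fixed complex neighborhood. This is the Cauchy–Kovalevskaya estimate.

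For EEG, let $u$ be the potential of a zero-mass measure of norm at most $1$ on $\overline{D'}$, normalized by $u(x(0))=0$. Its $H^1$ norm near the surfaces is at most $C$. By analytic regularity for Neumann and transmission problems [18], its restriction to either side of each surface extends harmonically to a fixed neighborhood of that surface, with bound $C$. Since $\ell_\xi(p)$ is the reading of a unit source at $p$ with a sink at a fixed point of $K$, this proves (a).

The Neumann data vanish on the scalp. By (i) and (ii), $u$ is small near $x(0)$. By (i), $u$ and $\nabla u$ are then small on the closed outer shell. The transmission conditions make the Cauchy data small on the other side of the next interface. Repeating this, the inner Cauchy data are small on all of $\partial\Omega_0$. If there is no shell, this follows directly from (i). Green's formula
$$\nu(h)=\kappa_0\int_{\partial\Omega_0}(u\,\partial_nh-h\,\partial_nu),$$
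where $\kappa_0$ is the inner conductivity, proves (b), because $|h|+|\nabla h|\le C^n$ there.

For MEG, (a) is immediate. By (i), the Newtonian potential of $\nu$ is small on the whole sensor sphere $|x|=R_0$. A homogeneous harmonic polynomial of degree $n$ equals $(2n+1)R_0$ times the average of $h(x)/|x-p|$ over that sphere. Summing over homogeneous components gives (b). ∎

### 3.2. Extrapolation Without Separation

**Lemma 3.2** *There are a neighborhood $K'$ of $K$ and a set $\mathcal Z$ of pairs $(\omega,z)$, with $\omega$ null, such that $|z|\le C$ and $\operatorname{Re}(z-\omega\cdot p)\ge c$ on $K'$. The set $\mathcal Z$ is parametrized analytically by finitely many closed boxes in $\mathbb R^4$. Every $h\in\mathcal H$ has a representation*

$$h(p)=\int_{\mathcal Z}\frac{d\rho}{z-\omega\cdot p}\quad(p\in K'),\qquad\|\rho\|\le C\|h\|.$$

*Proof.* Choose $\chi\in C_c^\infty(D)$ equal to $1$ near $K$. For $p$ near $K$,

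$$h(p)=-\frac1{4\pi}\int\frac{\nabla^2(\chi h)(x)}{|x-p|}\,dx.$$

The numerator is bounded by $C\|h\|$ and is supported in a fixed compact set disjoint from $K$. Cover this set by finitely many closed cubes disjoint from $K$. By convexity, each cube has a unit vector $e$ with $e\cdot(x-p)\ge c$ for $x$ in the cube and $p$ near $K$. Let $e_\phi$ run over the unit circle orthogonal to $e$. Laplace's integral gives

$$\frac1{|x-p|}=\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{(e+\mathrm ie_\phi)\cdot(x-p)}.$$

Take $\omega=e+\mathrm ie_\phi$ and $z=\omega\cdot x$. ∎

For a dipole source, it follows that

$$\nu(h)=\int F\,d\rho,\qquad F(\omega,z)=\mu_\omega[(z-\zeta)^{-2}].\tag{10}$$

The next bound is in the spirit of Turán's power sum method. The nodes may coincide.

**Lemma 3.3** *Let $\mu[g]=\sum_{j\le s}\mathbf c_jg(z_j)$ with $|z_j|\le1$, and suppose that $\|\mu[\zeta^a]\|\le\eta$ for $a<s$. If $|z|\le C$, $|z-z_j|\ge c$ for all $j$, and $\deg P\le s$, then*
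$$\|\mu[P/(z-\zeta)^2]\|\le C^s\|P\|_1\eta.$$

*Proof.* Expand $\zeta^a$ at the nodes by Newton's interpolation formula. The divided difference of order $n$ is at most $\binom an$ in modulus, and $\|\prod_{j\le n}(\zeta-z_j)\|_1\le2^n$. Hence $\|\mu[\zeta^a]\|\le3^a\eta$ for every $a$.

Let $\Pi=\prod_j(\zeta-z_j)$. The polynomial $U=(1-\Pi/\Pi(z))/(z-\zeta)$ has degree below $s$, satisfies $\|U\|_1\le C^s$, and equals $1/(z-\zeta)$ at the nodes. Apply the preceding bound to $PU^2$. ∎

Let $\nu$ consist of $s$ dipoles at one snapshot. Then (10) and Lemma 3.3 give $\|\nu\|\le C^s\sup_{\omega,\,a<s}|\mu_\omega[\zeta^a]|$. Normalize $\|\nu\|=1$ and apply Lemma 3.1(b) to the real and imaginary parts of (3). We obtain $1\le C^s(\max|f_\nu|)^\theta$. By homogeneity, the Hölder estimate thus becomes a Lipschitz estimate:

$$\max_\Xi|f_\nu|\ge C^{-s}\|\nu\|.\tag{11}$$

**Lemma 3.4** *Let the source have $k$ dipoles, and suppose that $\|(\hat\mu_\omega-\mu_\omega)[\zeta^a]\|\le\eta$ for $a<2k$. Let $g$ minimize (6), either among monic polynomials of degree $k$ or subject to $g(z)=1$ with $(\omega,z)\in\mathcal Z$. Then*

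$$\|g\|_1\le C^k,\qquad\|\mu_\omega[\zeta^ag]\|\le C^k\eta\quad(a<k).\tag{12}$$

*In the second case, $\|\hat F(\omega,z)-F(\omega,z)\|\le C_1^k\eta$, where $C_1$ depends only on $K$ and $\mathcal Z$.*

*Proof.* The competitor $g_*=\Pi$, respectively $g_*=\Pi/\Pi(z)$, vanishes at the nodes and has $\|g_*\|_1\le C^k$. Thus
$$\mathcal J_\omega(g)\le\mathcal J_\omega(g_*)\le(k+1)\eta^2\|g_*\|_1^2,$$
which gives (12). With $U=(1-g)/(z-\zeta)$, we have $\deg U^2\le2k-2$, $\|U\|_1\le C^k$ and

$$F-\hat F=\mu_\omega\Big[g\,\frac{2-g}{(z-\zeta)^2}\Big]+(\mu_\omega-\hat\mu_\omega)[U^2].$$

The first term is at most $C^k\eta$ by (12) and Lemma 3.3, applied to the functional $\mu_\omega[g\,\cdot\,]$. The second is at most $\|U\|_1^2\eta$. ∎

### 3.3. Proof of Theorem 2.1

We use Bernstein's approximation theorem: a function holomorphic and bounded by $C$ on a fixed neighborhood of a box is within $Ce^{-cn}$ of a polynomial of degree $n$ in each variable.

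*Step 1: sampling.* Let $L$ be a large integer, let the sensors be $c/L$-dense, and let $\nu\in\mathcal M$ have norm $1$. We claim that

$$\max_{|\xi|\le1/2}|f_\nu|\ge e^{-L}\quad\Longrightarrow\quad\max_i|f_\nu(\xi_i)|\ge e^{-3L}.\tag{13}$$

Choose a polynomial $P$ of degree at most $CL$ with $|f_\nu-P|\le e^{-4L}$ on $\Xi$. Put $G=(1-|\xi|^2)^{3L}P$. Then
$$\max_\Xi|G|\ge\tfrac12e^{-L}(3/4)^{3L}\ge e^{-2L},$$
whereas $|G|\le C(0.36)^{3L}<e^{-2L}$ for $0.8\le|\xi|\le1$. The maximum is therefore attained in $|\xi|<0.8$.

Bernstein's inequality along chords gives $|\nabla G|\le CL\max_\Xi|G|$ for $|\xi|\le0.9$. The sensor nearest to the maximizer thus has $|P(\xi_i)|\ge|G(\xi_i)|\ge e^{-2L}/2$. This proves (13).

*Step 2: duality.* Combining (13) with Lemma 3.1(b), every $\nu\in\mathcal M$ satisfies

$$|\nu(h_b)|\le C^ke^{3L}\max_i|\nu(\ell_{\xi_i})|+C^ke^{-\theta L}\|\nu\|.\tag{14}$$

Consequently,

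$$h_b=\sum_iw_{bi}\ell_{\xi_i}+\text{const}+h_b',\qquad\sum_i|w_{bi}|\le C^ke^{3L},\quad\|h_b'\|\le C^ke^{-\theta L}.$$

Indeed, functions of this form make up a closed convex subset of $\mathcal H$. A functional separating $h_b$ from it would vanish on constants and violate (14).

Represent $h_b'$ by Lemma 3.2. The constant $C_1$ does not depend on $L$. We may therefore take $L$ to be a constant multiple of $k$ for which the representing measure has norm at most $(48kC_1^k)^{-1}$. This fixes $C_2$ and the required sensor density. With this measure, the left side of (4) is zero.

*Step 3: finite support.* On each box, the kernel $\omega(z-\omega\cdot p)^{-2}$ is within $Ce^{-cn}$ of a polynomial of degree $n$ in each box variable, uniformly in $p\in K'$. A polynomial of degree $n$ on an interval is bounded by $\sqrt2$ times its maximum on $2n$ Chebyshev nodes [19]. By the Hahn–Banach theorem, we can replace the measure by one on the tensor Chebyshev grids that has the same integrals of these polynomials and at most four times the norm. Taking $n=O(\log(2M/\delta))$ gives (4) and (5) with $O(n^4)$ prescribed atoms.

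The same approximation applies in $p$, on small cubes that cover $K$ inside $K'$. It therefore suffices to impose (4), with the tolerance reduced by a constant factor, at $O((k+\log(2M/\delta))^3)$ points. This is the convex program of Section 2.3.

*Step 4: contraction.* Suppose that all $\hat\nu(h_b)$ have error at most $\beta$. The polynomial in (3) has a coefficient vector of Euclidean norm at most $1$ in a basis of fewer than $9k^2$ elements. The virtual moments therefore have error at most $\eta=3k\beta$. By (1), (4), (5) and Lemma 3.4, the error after (8) is at most

$$C_2^k\delta+\delta+\|\rho_b\|\,C_1^k\eta\le(C_2^k+1)\delta+\beta/4.$$

So $\beta$ remains a valid bound, and its final value is at most $C^k\delta$. Each pass solves polynomially many least-squares problems of polynomial size. ∎

### 3.4. Proof of Theorem 2.2

The following lemma makes quantitative the row-nulling argument behind the count $2k-r+1$ in [4].

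**Lemma 3.5** *Let $\lambda_r>0$ and $\|\mathbf x^j\|\ge1$ for all $j$. For each $i$, there are a set $I\not\ni i$ of size $r-1$ and a unit vector $\mathbf w$ such that $\mathbf x^j\cdot\mathbf w=0$ for $j\in I$ and $|\mathbf x^i\cdot\mathbf w|\ge C^{-k}\sqrt{\lambda_r}$.*

*Proof.* We may assume that all rows are unit vectors. Let $V(I)$ be the volume spanned by the rows in $I$. By the Cauchy–Binet formula, some set $J$ of size $r$ has $V(J)^2\ge2^{-k}\lambda_1\cdots\lambda_r$.

If $i\in J$, let $I=J\setminus\{i\}$. Otherwise, write $\mathbf x^i=\sum_{j\in J}\alpha_j\mathbf x^j+\mathbf x^\perp$, with $\mathbf x^\perp$ orthogonal to those rows. Since $V(J\setminus\{j\})\ge V(J)$,

$$V\big((J\setminus\{j\})\cup\{i\}\big)^2\ge(\alpha_j^2+\|\mathbf x^\perp\|^2)\,V(J)^2.$$

Also $\sum_j|\alpha_j|+\|\mathbf x^\perp\|\ge1$. In both cases, some $I\subset J$ of size $r-1$ therefore has $V(I\cup\{i\})\ge V(J)/(k+1)$.

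Interlacing gives $V(I)^2\le\lambda_1\cdots\lambda_{r-1}$. The component of $\mathbf x^i$ orthogonal to the rows in $I$ thus has length $V(I\cup\{i\})/V(I)\ge2^{-k/2}\sqrt{\lambda_r}/(k+1)$. Take $\mathbf w$ along it. ∎

For real $v$, the number $|\omega_t\cdot v|$ is the distance from $v$ to a line through the origin. These $T$ lines meet at angles of at least $\pi/T$, so

$$\max(|\omega_t\cdot v|,\,|\omega_{t'}\cdot v|)\ge|v|/T\qquad(t\ne t').\tag{15}$$

Call $t$ *good* if $|\omega_t\cdot v|\ge|v|/T$ for all $v=q_j$ and all $v=p_i-p_j$. By (15), each such $v$ excludes at most one $t$. At most $k^2$ indices are therefore not good.

**Lemma 3.6** *Let $t$ be good and $0<\varepsilon_1<\Delta/(2T)$. Suppose that $g$ is monic of degree $k$ and that*
$$\eta':=\max_{a<k}\|\mu_{\omega_t}[\zeta^ag]\|\le(CT)^{-2k}\varepsilon_1\Phi.$$
*Then $g$ has exactly one root within $\varepsilon_1$ of each node $z_i=\omega_t\cdot p_i$.*

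*Proof.* Let $r$ attain the maximum in (2), and take $I$ and $\mathbf w$ from Lemma 3.5. The polynomial $P=\prod_{j\notin I\cup\{i\}}(\zeta-z_j)$ has degree $k-r<k$, and

$$\mu_{\omega_t}[Pg]\cdot\mathbf w=(\omega_t\cdot q_i)\,(\mathbf x^i\cdot\mathbf w)\,P(z_i)\,g(z_i).$$

The left side is at most $2^k\eta'$ in modulus. Moreover, $|P(z_i)|\ge(\Delta/T)^{k-r}$ and $|\Pi'(z_i)|\ge(\Delta/T)^{k-1}$. Hence
$$|g(z_i)/\Pi'(z_i)|\le C^kT^{2k}\eta'/\Phi<\varepsilon_1/k.$$
On each circle $|\zeta-z_i|=\varepsilon_1$, Lagrange interpolation of $g-\Pi$ gives

$$\Big|\frac g\Pi-1\Big|=\Big|\sum_j\frac{g(z_j)}{\Pi'(z_j)(\zeta-z_j)}\Big|<1.$$

Rouché's theorem completes the proof. ∎

By Theorem 2.1, (12) and (9), Lemma 3.6 applies to $g_t$ with $\varepsilon_1=\varepsilon_0/2$ for every good $t$. For these $t$, the computed roots match the nodes within $\varepsilon_0$.

Fix $i$ and two good indices. By (15), the corresponding least-squares point is within $\sqrt2\,T\varepsilon_0$ of $p_i$. It passes the test at every good index, so it is accepted.

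Conversely, an accepted point $p$ passes the test for at least $2k^2>k$ good indices. Two of these involve the same source $p_i$, and (15) gives $|p-p_i|\le T(2T+1)\varepsilon_0\le\varepsilon$.

Accepted points near the same source are within $2\varepsilon$ of each other. Those near different sources are at least $\Delta-2\varepsilon>2\varepsilon$ apart. The last step therefore keeps exactly one point per source. There are polynomially many candidates, and approximate root finding takes polynomial time. ∎

### 3.5. Proof of Theorem 2.3

Fix an interior point $p_0$ of $K$ and unit vectors $e,q$. For $0\le j<k$, put $t_j=j\Delta$ and $t_j'=t_j+\varepsilon$. The two configurations have orientation $q$ and positions $p_0+t_je$ and $p_0+t_j'e$, respectively. This gives property 2.

Define the matrix $\Lambda$ by
$$\sum_jv_jP(t_j)=\sum_j(\Lambda v)_jP(t_j')\qquad(\deg P<k).$$
The entries of $\Lambda$ and $\Lambda^{-1}$ are values of Lagrange polynomials. Each is at most $\max_jk!/(j!\,(k-1-j)!)\le k2^k$ in modulus.

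For any sensor, $\psi(t)=q\cdot\nabla\ell_\xi(p_0+te)$ is holomorphic and bounded by $C$ on a fixed disc. Let $W(t)=\prod_j(t-t_j')$. Since $k\Delta\le c$, Hermite's contour formula writes the interpolation error of $\psi$ at the nodes $t_j'$ as $W\varphi$, with $\varphi$ holomorphic and bounded by $C^k$ on a smaller fixed disc. Thus

$$\sum_jv_j\psi(t_j)-\sum_j(\Lambda v)_j\psi(t_j')=\sum_jv_jW(t_j)\varphi(t_j).\tag{16}$$

The spaces
$$E_r=\Big\{v\in\mathbb R^k:\ \sum_jv_jW(t_j)\,t_j^a=0\ \text{ for }a<k-r\Big\}$$
are nested and have dimension $r$. Choose an orthonormal basis $v^{(1)},\dots,v^{(k)}$ with $v^{(r)}\in E_r$. For $v=v^{(r)}$, we may subtract from $\varphi$ its Taylor polynomial of degree below $k-r$. Since $|W(t_j)|\le\varepsilon(k\Delta)^{k-1}$, the modulus of (16) is then at most

$$C^k\varepsilon\,(k\Delta)^{2k-r-1}.\tag{17}$$

Take the time course matrices $X=[\tau_1v^{(1)},\dots,\tau_kv^{(k)}]$ and $X'=\Lambda X$, padded with zero columns.

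It remains to bound their row norms. Identity (16) also holds for polynomials $\psi$, so $(v^{(1)},-\Lambda v^{(1)})$ annihilates polynomials of degree at most $2k-2$ on the $2k$ nodes. It is therefore proportional to their divided-difference weights. The weights at $t_j$ and $t_j'$ have moduli within a factor $2^k$ of
$$\big[\varepsilon\,\Delta^{2k-2}\,(j!\,(k-1-j)!)^2\big]^{-1}.$$
Hence all $2k$ entries are comparable within a factor $C^k$, and all rows of $X$ and $X'$ have norms in $[C^{-k},C^k]$.

The singular values of $X$ are the $\tau_r$. Multiplying by $\Lambda$ and normalizing rows change them by factors of at most $C^k$. After scaling both matrices by $C^k$, property 1 holds, and (17) gives property 3. Finally, the midpoint of the two noiseless data sets is consistent with both configurations. ∎

### 3.6. Proof of Theorem 2.4

It suffices to use $m=13k$ of the sensors. We first show that, with the stated probability, every single-snapshot source with at most $2k$ dipoles satisfies

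$$\|\nu\|\le(2k)^{Ck}\max_i|f_\nu(\xi_i)|.\tag{18}$$

*Step 1: small values are rare.* We use Cartan's estimate [20]. If $f$ is holomorphic on $|\zeta|\le2eR$ with $|f|\le B|f(0)|$ and $0<\alpha\le1/2$, then $|f|\ge|f(0)|B^{-C\log(1/\alpha)}$ on $|\zeta|\le R$, outside discs of total radius at most $\alpha R$.

Start at a maximizer of $|f_\nu|$, where (11) holds. Along each chord through it, apply the estimate with a small fixed $\alpha$ on a chain of boundedly many discs. This covers the chord by discs whose centers satisfy $|f_\nu|\ge C^{-k}\|\nu\|$. Apply it again on each disc, and integrate in polar coordinates. For any $\alpha\le1/2$, we obtain
$$|f_\nu|\ge\tau\|\nu\|,\qquad\tau=\alpha^{Ck},$$
outside a subset of $\Xi$ of probability at most $\alpha$.

*Step 2: a polynomial surrogate.* Apply Lemma 3.2 to $\ell_\xi$, with $(\bar D,D')$ in place of $(K,D)$. Expand $1/w$, where $w=z-\omega\cdot p$, as $R^{-1}\sum_n(1-w/R)^n$. For a large fixed $R$, this series converges geometrically. Truncating it and taking real parts gives harmonic polynomials $\tilde\ell_\xi$ of degree $L=O(k\log(1/\alpha))$ with $\|\ell_\xi-\tilde\ell_\xi\|\le\tau/4$.

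Suppose that some $\nu$ has $\max_i|f_\nu(\xi_i)|<\tau\|\nu\|/4$, and scale it so that $\|\nu\|=2/\tau$. Then $B_\nu=\{\xi:\nu(\tilde\ell_\xi)^2\le1\}$ contains every sensor. It has probability at most $\alpha$, because $|f_\nu|\le3/2$ on it. For fixed $\xi$, membership in $B_\nu$ is a polynomial inequality of degree at most $2L$ in the $12k$ dipole parameters.

*Step 3: counting.* We use the double sampling argument for $\epsilon$-nets [21]. Draw $\lceil m/\alpha\rceil$ further points, for a total of $n$. By Markov's inequality, with conditional probability at least $1/2$, the set $B_\nu$ contains at most $5m$ of the $n$ points.

Warren's bound, in the form of [22], states that $n\ge d$ polynomials of degree at most $2L$ in $d$ variables have at most $(16eLn/d)^d$ sign patterns. The sets $B_\nu$ therefore cut out at most $(CL/\alpha)^{12k}$ subsets of the points. By exchangeability, a given subset of size at most $5m$ contains the first $m$ points with probability at most $(5\alpha)^m$. The failure probability is thus at most

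$$2(CL/\alpha)^{12k}(5\alpha)^{13k}\le2(CL^{12}\alpha)^k.$$

For $\alpha=ck^{-13}$ with $c$ small, this is at most $100^{-k}$, and $\tau\ge(2k)^{-Ck}$. This proves (18).

*Step 4: the two assertions.* For part 1, fix $i$. By (15) with $T=4s^2$, there is a null vector $\omega$ that shrinks neither $q_i$ nor any $p_i-p_j$ by more than a factor $T$. For $P=\prod_{j\ne i}(\zeta-z_j)$, we then have
$$T^{-s}\Delta^{s-1}|q_i|\le|\mu_\omega[P]|\le C^s\|\nu\|.$$
Now apply (18).

For part 2, let $\nu'$ be a fitting configuration with positions $p_1',\dots,p_k'$, repeating positions if it has fewer than $k$ dipoles. Apply (18) to $(\nu-\nu')\cdot\mathbf w$ for every unit vector $\mathbf w$. The polynomial $g_t=\prod_j(\zeta-\omega_t\cdot p_j')$ vanishes at the nodes of $\nu'$, so
$$\|\mu_{\omega_t}[\zeta^ag_t]\|\le(2k)^{Ck}\delta\qquad(a<k).$$
Lemma 3.6 applies with $\varepsilon_1=\varepsilon/T$ at each of at least $3k^2>k$ good indices. For each $p_i$, two of these indices select the same $p_j'$, and (15) gives $|p_i-p_j'|\le\varepsilon$. These $k$ balls are disjoint, which proves the claim. ∎

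## 4. CONCLUSIONS

For layered analytic EEG heads and spherical MEG with a convex source region, we identified how the whole correlation spectrum limits worst-case dipole localization. A least-squares iteration recovers a virtual linear array from $O(k^2)$ point sensors on any patch. Spatial smoothing on this array then attains the limit, up to factors $(2k)^{O(k)}$, without knowledge of the correlation.

The results are theoretical. The constants depend on the head and the patch and may be large, and we have not tested the algorithm numerically. The lower bound uses collinear sources, so other configurations may be easier. Whether the rate can be attained in polynomial time from $O(k)$ sensors remains open.
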